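# A One-Pass Proof of the Generalization Bound for FSMRank

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theoretical result on FSMRank, a feature selection method for learning to rank, is a generalization bound obtained from Rademacher complexities. We give a short, self-contained proof of a bound with a smaller complexity term. The proof exchanges the steps of a simple random walk for the training pairs, one at a time, and a one-line inequality shows that this produces a supermartingale. It needs no symmetrization, and one induction replaces the two behind the contraction and bounded-difference inequalities. We also show that the published bound is false for some parameters at extremely small failure probabilities. We recover it exactly as published for all regularization parameters for which it is true, and for all parameters when the failure probability is at least $\exp(-100d^3)$, where $d$ is the number of features. In the remaining cases we prove it with the smallest valid replacement of one coefficient.**

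***Index Terms*— Feature selection, generalization bound, learning to rank, random walk, supermartingale.**

## I. Introduction

Ranking systems often have many more features than they can afford to compute. Lai *et al.* [1] addressed this with FSMRank, which learns a linear ranking model from a pairwise squared hinge loss, a weighted $\ell_1$ constraint, and a penalty on similar features. Their main theorem [1, Theorem 3] bounds the difference between prediction error and training error.

The proof in [1] splits the objective into three function classes and invokes two general theorems on Rademacher complexities. The simplest earlier argument we know for such a bound is the textbook one [4, Ch. 26]. It has four stages: the bounded-difference inequality, symmetrization, contraction, and an estimate for linear functions. The first and third stages each require an induction over the sample.

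In this paper, we replace the first three stages by one induction. The observation is that a centered random function still has mean zero at a point chosen before the function is drawn. We take this point to be the maximizer of all the other terms. Comparing with it does the work of a second sample and of the contraction step at once. The only concentration tool needed is Hoeffding's lemma, whose short proof we include.

The statement in [1] cannot be proved literally for all parameters, because its confidence coefficient is sometimes too small. We determine exactly which regularization parameters are affected and give the optimal correction.

Section II reviews earlier proofs and the ideas we borrow. Section III states the results, Section IV compares them with earlier work, and Section V concludes. The whole proof of the main theorem is Appendix I.

## II. Related Work

### A. Rademacher Bounds

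Bartlett and Mendelson [3] developed risk bounds in terms of Rademacher complexities, and Kakade *et al.* [2] specialized them to constrained linear predictors. These bounds rest on McDiarmid's inequality [5] and the contraction principle of Ledoux and Talagrand [6]. Meir and Zhang [7] proved contraction by treating one summand at a time and comparing two maximizers. Maurer [8] extended their method to replace a Lipschitz function of a vector by a random linear function.

Our Lemma 2 is a variant of the two-point comparison in [7] and [8]. Those arguments start from a summand that already carries a random sign, so symmetrization must come first. Ours needs only that the summand has mean zero.

### B. Bounds From Online Learning

Rakhlin and Sridharan [10] and Lugosi and Neu [11] derived uniform deviation bounds by combining a regret bound with martingale concentration. Rakhlin *et al.* [9] analyzed online algorithms through potentials in which random noise stands in for future data. Our potential is of this "random playout" type. Agarwal *et al.* [12] and Suggala and Netrapalli [13] showed that linear perturbations control nonconvex Lipschitz losses. The latter use coordinate shifts proportional to the dimension, as we do. Hazan [14, Theorem 14.2 and Lemma 14.3] treats such losses with a Gaussian perturbation.

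Thus, neither the potential nor the use of linear perturbations is new. Our contribution is the short direct argument that combines them, together with the correction of the bound in [1].

## III. Our Method

### A. Optimization Formulation

As in [1], there are $d$ features scaled to $[0,1]$, and the training set consists of $p$ independent and identically distributed object pairs. Let $z_t\in[-1,1]^d$ be the feature vector of the preferred object in pair $t$ minus that of the other object. A model is a vector $w\in\mathbb R_+^{2d}$, which acts through $\hat w\in\mathbb R^d$ with $\hat w_j=w_j-w_{d+j}$.

With $\phi(x)=\max(0,1-x)^2$, the training error and the prediction error are

$$
\begin{aligned}
\overline\ell(w)&=\frac1p\sum_{t=1}^p\phi(\langle\hat w,z_t\rangle)+\frac{\lambda_1}{2}w^TAw,\\
\ell(w)&=\mathbb E\,\phi(\langle\hat w,z\rangle)+\frac{\lambda_1}{2}w^TAw,
\end{aligned}\tag{1}
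$$

where $z$ comes from a fresh pair, $\lambda_1\ge0$, and $A$ is a symmetric similarity matrix with entries in $[0,1]$. Given $C>0$ and importance scores $s_j\in(0,1]$, FSMRank minimizes $\overline\ell$ over

$$
W=\Big\{w\in\mathbb R_+^{2d}:\ \sum_{j=1}^{2d}w_j/s_j\le C\Big\}.
$$

Our bounds hold on all of $W$, and hence for every model that can be learned.

Theorem 3 of [1] asserts that, with probability at least $1-\theta$, every such model satisfies

$$
\ell(w)\le\overline\ell(w)+\frac{\Delta}{\sqrt p}+c\sqrt{\frac{\log(1/\theta)}{2p}},\tag{2}
$$

where, with $L_0=(4+2\lambda_1)d$,

$$
\Delta=2L_0\Big[2C\sqrt{2d}+\Big(C^2+\frac{\lambda_1}{2}\Big)\sqrt{2\log(4d)}\Big],\qquad
c=(1+C)^2+\frac{\lambda_1}{2}C^2-1.
$$

### B. Theoretical Analysis

The values of $\phi$ on $[-C,C]$ form an interval of length

$$
R=(1+C)^2-\max(0,1-C)^2 .
$$

Theorem 1 is our main result.

*Theorem 1:* For any $\theta\in(0,1)$, with probability at least $1-\theta$, all $w\in W$ simultaneously satisfy

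$$
\ell(w)\le\overline\ell(w)+\frac{8dC(1+C)}{\sqrt p}+R\sqrt{\frac{\log(1/\theta)}{2p}}.\tag{3}
$$

Appendix I gives the proof. It allows $s$ and $A$ to depend on the training set, and it does not require $A$ to be positive semidefinite.

The bound of [1] follows by comparing constants.

*Corollary 1:* Bound (2) always holds with $R$ in place of $c$. It holds exactly as published in each of the following cases:

1) $c\ge R$, that is, $\lambda_1C^2/2\ge1-\max(0,1-C)^2$, with any $\theta\in(0,1)$;
2) $\exp(-100d^3)\le\theta<1$, with any $C$ and $\lambda_1$.

Appendix II contains the calculation. Theorem 2 shows that $R$ cannot be lowered, however much the complexity term is enlarged.

*Theorem 2:* Fix $d$, $C$, $\lambda_1$, and $A$, and let all $s_j=1$. For any $D\ge0$ and $0\le b<R$, there are a distribution of pairs, a model $w\in W$, and values of $\theta$ and $p$ such that

$$
\ell(w)-\overline\ell(w)>\frac{D}{\sqrt p}+b\sqrt{\frac{\log(1/\theta)}{2p}}\tag{4}
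$$

with probability greater than $\theta$.

Appendix III gives the proof. Consequently, for given $(d,C,\lambda_1)$, the published bound is valid for all $s$, $A$, distributions, $p$, and $\theta$ if and only if $c\ge R$.

## IV. Comparisons

### A. Comparing to the Earlier Proofs

Table I lists what the textbook proof and ours contain when both are written out in full.

TABLE I. STEPS IN THE TWO PROOFS

| Step | Textbook proof [4] | Appendix I |
|---|---|---|
| Second sample and random swaps | Needed | None |
| Inductions over the sample | Two | One |
| Two-point comparison | After symmetrization | Directly on the centered loss |
| Hoeffding's lemma | Needed | Needed |
| Final estimate | Rademacher average of a linear class | Second moment of a simple random walk |

The proof in [1] uses the textbook steps through its first cited lemma. It adds a strong-convexity theorem, a Hessian estimate, and three separate complexity estimates. A proof through [10] or [11] would first need a regret theorem for nonconvex losses and then a separate concentration step.

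*Remark 1:* The complexity term in (3) is linear in $d$, compared with $d^{3/2}$ in (2). The textbook proof gives order $\sqrt{\log d}$. Our argument reaches this order too, with a different random walk (Appendix IV). That refinement is not needed for (2).

### B. Comparing to the Published Bound

The discrepancy between $c$ and $R$ has a specific source. The proof in [1] subtracts $1$ from the objective and uses an upper bound on the result as the confidence coefficient. Concentration depends on the length of the range of the loss, which subtracting a constant does not change. By Corollary 1, this has no effect at practical confidence levels, and the asymptotic order stated in [1] is correct.

*Remark 2:* The failure of (2) does not depend on an artificial choice of $w$, $s$, or $A$. Appendix III also gives an example in which $w$ is the actual minimizer of the training error, and $s$ and $A$ are the Pearson measures used in [1].

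## V. Conclusion

We proved the generalization bound for FSMRank with one elementary inequality and one induction over the training pairs. The resulting complexity term is smaller than the published one, and the confidence coefficient is optimal. The argument uses only that the loss is bounded and Lipschitz in the model, so it applies to other such pairwise losses as well.

## Appendix I
## Proof of Theorem 1

Let $B=\{u\in\mathbb R^d:\|u\|_1\le C\}$. For a continuous function $h$ on $B$, write $\max h$ for its maximum over $B$. For $z\in[-1,1]^d$, define

$$
g_z(u)=\mathbb E\,\phi(\langle u,z_1\rangle)-\phi(\langle u,z\rangle),
$$

so that $\mathbb E\,g_{z_t}(u)=0$ for each fixed $u$. We have $|\langle u,z\rangle|\le C$ on $B$, and $\phi$ is $2(1+C)$-Lipschitz on $[-C,C]$. Hence, with $K=4(1+C)$,

$$
|g_z(u)-g_z(v)|\le K\|u-v\|_1,\qquad |g_z(u)-g_{z'}(u)|\le R.\tag{I.1}
$$

Let $\xi$ be the random linear function $\xi(u)=\pm2Kd\,u_j$, where the sign and the index $j\in\{1,\dots,d\}$ are uniform and independent. Averaging over the sign and then over $j$ gives

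$$
\mathbb E\max\{\xi(u),\xi(v)\}=\frac1d\sum_{j=1}^dKd\,|u_j-v_j|=K\|u-v\|_1.\tag{I.2}
$$

We use two lemmas.

*Lemma 1 (Hoeffding [15]):* If a random variable $V$ takes values in an interval of length $r$, then $\mathbb Ee^{\eta V}\le\exp(\eta\,\mathbb EV+\eta^2r^2/8)$ for all real $\eta$.

*Proof:* The function $\log\mathbb Ee^{\eta V}$ has value $0$ and derivative $\mathbb EV$ at $\eta=0$. Its second derivative is the variance of $V$ under the law reweighted by $e^{\eta V}$, which is at most $r^2/4$. Apply Taylor's theorem. ∎

*Lemma 2:* For every fixed continuous function $a$ on $B$,

$$
\mathbb E\max(a+g_{z_t})\le\mathbb E\max(a+\xi).
$$

*Proof:* Let $v$ maximize $a$. For all $u$ and $z$, by (I.1), (I.2), and $a(u)\le a(v)$,

$$
a(u)+g_z(u)-g_z(v)\le a(u)+\mathbb E\max\{\xi(u),\xi(v)\}\le\mathbb E\max(a+\xi).
$$

Maximize over $u$, put $z=z_t$, and take expectations, using $\mathbb E\,g_{z_t}(v)=0$. ∎

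*Proof of Theorem 1:* Let $\xi_1,\dots,\xi_p$ be independent copies of $\xi$, independent of the sample. For $0\le t\le p$, put

$$
\Phi_t=\mathbb E_\xi\max\big(g_{z_1}+\dots+g_{z_t}+\xi_{t+1}+\dots+\xi_p\big),
$$

where $\mathbb E_\xi$ averages over the $\xi_i$ only.

First, consider the two ends. Every $w\in W$ has $\hat w\in B$, since $s_j\le1$. The quadratic terms in (1) cancel, so

$$
\ell(w)-\overline\ell(w)\le\Phi_p/p\qquad\text{for all }w\in W.\tag{I.3}
$$

At the other end, $\sum_{i=1}^p\xi_i(u)=2Kd\,\langle S,u\rangle$, where $S$ is the position of a simple random walk on $\mathbb Z^d$ after $p$ steps. Since $\mathbb E\|S\|_2^2=p$,

$$
\Phi_0=2KdC\,\mathbb E\|S\|_\infty\le2KdC\sqrt p=8dC(1+C)\sqrt p.\tag{I.4}
$$

Second, fix $z_1,\dots,z_{t-1}$ and regard $\Phi_t$ as a function of $z_t$. By (I.1), its values lie in an interval of length $R$. Its mean is at most $\Phi_{t-1}$: apply Lemma 2 with $a=\sum_{i<t}g_{z_i}+\sum_{i>t}\xi_i$ and average over $\xi_{t+1},\dots,\xi_p$. For $\eta>0$, Lemma 1 therefore gives

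$$
\mathbb E\big[e^{\eta\Phi_t}\mid z_1,\dots,z_{t-1}\big]\le e^{\eta\Phi_{t-1}+\eta^2R^2/8}.
$$

By induction, $\mathbb Ee^{\eta(\Phi_p-\Phi_0)}\le e^{p\eta^2R^2/8}$. For $x>0$, Markov's inequality with $\eta=4x/(pR^2)$ yields

$$
\Pr(\Phi_p>\Phi_0+x)\le e^{-2x^2/(pR^2)}.
$$

Take $x=R\sqrt{p\log(1/\theta)/2}$ and use (I.3) and (I.4). ∎

## Appendix II
## Proof of Corollary 1

*Proof:* Since $2L_0\ge8d$ and $2\log(4d)\ge1$,

$$
\Delta-8dC(1+C)\ge8dC\big(2\sqrt{2d}-1\big)\ge8(2\sqrt2-1)\,Cd^{3/2}>14.6\,Cd^{3/2}.\tag{II.1}
$$

With Theorem 1, this proves the first assertion and case 1). For case 2), note that $R-c\le1-\max(0,1-C)^2\le2C$. Hence

$$
(R-c)\sqrt{\log(1/\theta)/2}\le2C\sqrt{50d^3}<14.2\,Cd^{3/2}.
$$

By (II.1), the right side of (3) is then at most the right side of (2). ∎

## Appendix III
## Proof of Theorem 2 and Remark 2

Both examples use the following lemma.

*Lemma 3:* Let $b,D\ge0$. Suppose that, for a possibly sample-dependent model $w$, the quantity $\sqrt p\,(\ell(w)-\overline\ell(w))$ converges in distribution to $N(0,\sigma^2)$ with $2\sigma>b$. Then (4) has probability greater than $\theta$ for some $\theta$ and $p$.

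*Proof:* Let $G$ be standard normal. As $p\to\infty$, the probability of (4) tends to

$$
\Pr\Big(\sigma G>D+b\sqrt{\log(1/\theta)/2}\Big).
$$

Since $\log\Pr(G>x)\sim-x^2/2$ as $x\to\infty$, this limit equals $\theta^{\,b^2/(4\sigma^2)+o(1)}$ as $\theta\to0$. It exceeds $\theta$ for small $\theta$. Fix such a $\theta$ and take $p$ large. ∎

*Proof of Theorem 2:* Let $z=\pm e_1$ with equal probabilities, where $e_1$ is the first coordinate vector, and let $w=(C,0,\dots,0)$. The loss takes the values $\phi(C)$ and $\phi(-C)$ with equal probabilities, so its standard deviation is $R/2$. By the central limit theorem, Lemma 3 applies with $2\sigma=R>b$. ∎

When $A=0$, this $w$ minimizes the training error on the sample in which every $z_t=e_1$. It is therefore one of the models that can be learned.

*Proof of Remark 2:* Take $d=1$, $C=0.1$, and $\lambda_1=1$, so that $c=0.215$. Each query has two objects, with feature values $1$ and $0$. Independently across queries, their relevance labels are $(2,0)$ with probability $4/5$ and $(0,1)$ otherwise. These cases give $z=1$ and $z=-1$, respectively.

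Let $q$ be the fraction of training queries of the first kind. We may assume $q\ge3/5$, since this event has probability tending to one. The absolute Pearson correlations between the features, and between the features and the labels, are

$$
A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad s_1=s_2=\frac{3q-1}{\sqrt{1+4q-q^2}}.
$$

On $W$ we have $|w_1-w_2|\le w_1+w_2\le0.1$, and so

$$
\overline\ell(w)=1-2(2q-1)(w_1-w_2)+(w_1-w_2)^2+\tfrac12(w_1+w_2)^2 .
$$

Its derivative in $w_1$ is at most $-0.4+0.3<0$, and its derivative in $w_2$ is at least $0.4-0.2>0$. The minimizer is therefore $w=(Cs_1,0)$, and

$$
\ell(w)-\overline\ell(w)=4Cs_1\,(q-4/5).
$$

Now $\sqrt p\,(q-4/5)$ converges in distribution to $N(0,0.4^2)$, and $s_1\to1.4/\sqrt{3.56}>0.74$ in probability. By Slutsky's theorem, Lemma 3 applies with $b=c$ and $D=\Delta$, because $2\sigma>0.32\cdot0.74>0.215$. ∎

## Appendix IV
## Proof of Remark 1

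*Proof:* In Appendix I, use instead $\xi(u)=2K\varepsilon\langle u,z'\rangle$, where $z'$ comes from a fresh pair and $\varepsilon$ is an independent uniform sign.

To check Lemma 2 for this choice, let $v$ maximize $a$ and put $M(z)=\mathbb E_\varepsilon\max(a+2K\varepsilon\langle\cdot,z\rangle)$. Comparing $u$ and $v$ as before gives $M(z)\ge a(u)+K|\langle u-v,z\rangle|$. Since $\phi$ is $K/2$-Lipschitz on $[-C,C]$,

$$
\begin{aligned}
a(u)+g_z(u)-g_z(v)&\le a(u)+\frac K2|\langle u-v,z\rangle|+\frac K2\,\mathbb E|\langle u-v,z'\rangle|\\
&\le\frac{M(z)+\mathbb EM(z')}{2}.
\end{aligned}
$$

Maximizing over $u$ and averaging over $z$ proves the lemma.

In the rest of the proof, only (I.4) changes. Now $\Phi_0=2KC\,\mathbb E\|S\|_\infty$ with $S=\sum_t\varepsilon_tz'_t$. Jensen's inequality and Lemma 1 give, for $\eta>0$,

$$
e^{\eta\,\mathbb E\|S\|_\infty}\le\sum_{j=1}^d\mathbb E\big(e^{\eta S_j}+e^{-\eta S_j}\big)\le2d\,e^{p\eta^2/2}.
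$$

Taking $\eta=\sqrt{2\log(2d)/p}$ yields $\mathbb E\|S\|_\infty\le\sqrt{2p\log(2d)}$. Thus (3) also holds with the factor $d$ replaced by $\sqrt{2\log(2d)}$. ∎
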